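\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\allowdisplaybreaks

\title{Exact replication in Bayesian experimental designs:\\ a de la Garza theorem for the expected information gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
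When the expected information gain is maximized numerically over many sampling times, the times are seen to collapse onto a few values. In this paper we give conditions under which this replication is exact and the number of distinct times stays bounded as the number $n$ of observations grows. We consider conditionally independent observations, one design variable in a compact interval, and a response that is analytic in this variable and in a parameter from a compact set. We impose a nondegeneracy condition which holds, for instance, if the response is known at time zero. For additive Gaussian noise, every stationary design has at most $K$ distinct points, where $K$ does not depend on $n$, the prior or the noise level. Moreover, any design with more than $K$ distinct points is improved, for all priors and noise levels at once, by one with at most $K$. For general smooth noise, a bound independent of $n$ holds if the prior has sufficiently small support, or if the model has a Chebyshev-type property and the prior density is bounded below on a ball. This covers the standard pharmacokinetic benchmark, with its mixed additive and multiplicative noise, once the prior is truncated. In each case, for a fixed model, a globally $\varepsilon$-optimal design can be found with high probability at a cost polynomial in $n$ and $1/\varepsilon$. For linear $q$-compartment models on $[0,T]$ with Gaussian noise, known initial response and rates at most $\kappa$, we obtain $K=O(q+\kappa T)$, and the linear growth in $\kappa T$ is sharp.
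\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper we ask what an optimal Bayesian experimental design looks like when the criterion is the expected information gain itself, with no asymptotic or Gaussian approximation. Our guiding application is the choice of blood sampling times in pharmacokinetics (PK).

Let $\theta\in\Theta\subset\RR^s$ be an unknown parameter with prior distribution $\pi_0$, and let $g_\theta(x)$ be the mean response at a point $x\in\Xcal=[0,T]$. A design of size $n$ is a vector $\xi=(x_1,\ldots,x_n)\in\Xcal^n$. It produces data $Y=(Y_1,\ldots,Y_n)$ with likelihood
\begin{equation}\label{eq:model}
p_\theta(y)=\prod_{i=1}^n\rho(y_i\mid g_\theta(x_i)),
\end{equation}
where $\rho(\cdot\mid m)$ is a density with mean $m$. The \emph{expected information gain} \cite{L56} is the mutual information
\[
U(\xi)=I(\theta;Y)=\EE\left[\log\frac{p_\theta(Y)}{\int p_\vartheta(Y)\,\pi_0(\mathrm{d}\vartheta)}\right].
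\]
We write $\#\xi$ for the number of distinct coordinates of $\xi$. We call $\xi$ \emph{optimal} if it maximizes $U$ on $\Xcal^n$, and \emph{stationary} if $\partial U/\partial x_i=0$ for every $i$ with $0<x_i<T$. All local maximizers are stationary.

Much work has gone into estimating $U$ and its gradient; see \cite{HJM24} for a survey. Goda, Hironaka, Kitade and Foster \cite{GHKF22} constructed an unbiased multilevel Monte Carlo gradient estimator and used it to optimize all 15 sampling times in the PK problem of \cite{RDTP14}. Starting from equispaced times, their algorithm ended with three tight clusters, although nothing in it favors replication. This raises several questions. Do the times in a cluster coincide at the optimum, or are they only close? Does the number of clusters stay bounded as $n$ grows? Can a global optimum be computed at polynomial cost? The convergence guarantee in \cite{GHKF22} assumes strong concavity. Since $U$ is symmetric in $x_1,\ldots,x_n$, that assumption can hold only if all the optimal times are equal.

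For criteria based on Fisher information, replication is a classical subject \cite{G54,B68}. The \emph{de la Garza phenomenon} says that any design can be replaced by one with few support points without decreasing the information matrix. It is known for many nonlinear models \cite{Y10,DS13}, at a fixed parameter value and with real weights in place of integer multiplicities. Once the criterion is averaged over a prior, Carath\'eodory's theorem no longer bounds the support, and Braess and Dette \cite{BD07} proved that the support grows without limit as the prior widens. Clustering has also been analyzed for linear Gaussian inverse problems \cite{D20} and for a criterion that is additive over observations \cite{O20}. In a nonlinear model, however, $U$ is not a function of an information matrix. Large designs are handled by restricted parametrizations \cite{RDTP14} or by flows of design measures \cite{S26}, and we know of no earlier bound on $\#\xi$ for the maximizers of $U$ in such models.

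We answer the three questions for analytic models with compact $\Theta$ that satisfy a nondegeneracy condition (Assumption~\ref{ass:nondeg}). For additive Gaussian noise, Theorem~\ref{thm:gauss} gives a bound $\#\xi\le K$ for all stationary designs, uniformly in $n$, $\pi_0$ and the noise level. It also shows that any design with $\#\xi>K$ is beaten by a single such replicate design for all priors and noise levels. Theorem~\ref{thm:general}, our main technical result, gives a bound independent of $n$ for general smooth noise, including heteroscedastic and binary observations. It requires either a prior with small support, or a Chebyshev-type model and a prior density bounded below on a ball. In all these cases global optimization has polynomial cost (Corollary~\ref{cor:global}). Theorem~\ref{thm:count} determines how $K$ grows with the sampling window in compartment models with Gaussian noise. Our results apply to the PK problem of \cite{GHKF22} after its Gaussian prior is truncated to a compact set. They do not show that the number of clusters there is exactly three.

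Several ingredients come from earlier work. The Gaussian gradient formula is a form of the relation between mutual information and mean square error \cite{GSV05,PV06}. That expanding all pairwise distances increases the mutual information in Gaussian noise is the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL24}. Bounding a support by counting the zeros of an analytic function is a familiar device for channel capacity \cite{S71} and for mixture likelihoods \cite{PW20}. For non-Gaussian noise, however, there is no evident analytic function whose zeros contain the design points. We condition on all but a fixed number of observations and apply divided differences to the resulting symmetric function. This step is similar in spirit to the degree principle for symmetric polynomials \cite{T03}.

Section~\ref{sec:setting} states the assumptions and defines $K$. Section~\ref{sec:main} contains the replication theorems and the optimization algorithm. Section~\ref{sec:appl} treats the PK model and other compartment models, and Section~\ref{sec:end} concludes. The two longer proofs are given in the appendices.

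\section{Models and response curves}\label{sec:setting}
\subsection{Forward model}
Throughout, $\Theta$ is compact and $(\theta,x)\mapsto g_\theta(x)$ is real analytic on a neighborhood of $\Theta\times\Xcal$. A \emph{prior} is any Borel probability measure on $\Theta$ under which $g_\theta$ is not almost surely one fixed function. This only excludes the case $U\equiv0$. We write $\|\cdot\|$ for the supremum norm on $\Xcal$ and $|\cdot|$ for the Euclidean norm. Zeros are counted with multiplicity unless we call them distinct. The positive constants $c,C$ may change from line to line and never depend on $n$ or on the design.

The following condition on the noise is always in force. Here $J$ is a compact interval containing the values of $g$ on $\Theta\times\Xcal$.

\begin{assumption}\label{ass:noise}
For $m\in J$, $\rho(\cdot\mid m)$ is a strictly positive probability density with mean $m$, with respect to a fixed $\sigma$-finite measure $\mathrm{d}y$ on a subset of $\RR$. Its absolute moments of each order are bounded uniformly in $m$. It is smooth in $m$, and for each $j\ge1$ the function $\sup_m|\partial_m^j\log\rho(y\mid m)|$ is bounded by a polynomial in $|y|$. The Fisher information $\iota(m)$ extends to a positive real analytic function near $J$.
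\end{assumption}

\begin{example}[Additive Gaussian noise]\label{ex:gauss}
Here $\rho(\cdot\mid m)$ is the density of $N(m,\sigma^2)$, and $\iota=\sigma^{-2}$.
\end{example}

\begin{example}[Mixed noise]\label{ex:mixed}
Let $Y=m(1+\epsilon_1)+\epsilon_2$ with independent $\epsilon_j\sim N(0,\sigma_j^2)$ and $\sigma_2>0$. Then $Y\sim N(m,v)$ with $v=\sigma_1^2m^2+\sigma_2^2$, and $\iota=1/v+2\sigma_1^4m^2/v^2$.
\end{example}

\begin{example}[Discrete observations]
Bernoulli observations with $J\subset(0,1)$ and Poisson observations with $J\subset(0,\infty)$ also satisfy Assumption~\ref{ass:noise}.
\end{example}

We measure responses on the scale on which the Fisher information equals one. Fix $m_0\in J$ and put
\[
h_\theta(x)=\int_{m_0}^{g_\theta(x)}\sqrt{\iota(m)}\rd m,\qquad \Delta=\Delta_{\theta,\theta'}=h_\theta-h_{\theta'}.
\]
Then $h$ is real analytic near $\Theta\times\Xcal$, and $|\Delta(x)|$ is comparable to $|g_\theta(x)-g_{\theta'}(x)|$. In Example~\ref{ex:gauss} we have $\Delta=(g_\theta-g_{\theta'})/\sigma$.

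The symbol $\EE_\xi$ denotes expectation when $\theta\sim\pi_0$, the data $Y$ are generated with the design $\xi$, and $\theta'$ is a further draw from the posterior. Given $Y$, the variables $\theta$ and $\theta'$ are i.i.d.

\subsection{Gradient for Gaussian noise}
The next formula is known \cite{PV06}. It follows by symmetrizing the gradient representation in \cite{GHKF22}.

\begin{proposition}\label{prop:gradient}
Let $Y=G_\tau(\theta)+\epsilon$, where $\epsilon$ is a standard normal vector and both $G_\tau(\theta)$ and $\dot G_\tau(\theta)=\partial_\tau G_\tau(\theta)$ are continuous in $(\tau,\theta)$. With $\theta'$ a further posterior draw,
\[
\frac{\mathrm{d}}{\mathrm{d}\tau}I(\theta;Y)=\frac14\EE\left[\partial_\tau|G_\tau(\theta)-G_\tau(\theta')|^2\right].
\]
\end{proposition}
\begin{proof}
Up to a constant, $I(\theta;Y)$ equals $-\EE\log\int\exp(-\frac12|G_\tau(\theta)-G_\tau(\vartheta)+\epsilon|^2)\,\pi_0(\mathrm{d}\vartheta)$. The derivative of the logarithm is dominated by $C(1+|\epsilon|)$, so
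\[
\frac{\mathrm{d}}{\mathrm{d}\tau}I(\theta;Y)=\EE\langle\dot G_\tau(\theta)-\dot G_\tau(\theta'),\,Y-G_\tau(\theta')\rangle .
\]
Exchange $\theta$ and $\theta'$ and average the two expressions. The terms containing $Y$ cancel, and the claim remains.
\end{proof}

In Example~\ref{ex:gauss} this gives
\begin{equation}\label{eq:gradient}
\frac{\partial U}{\partial x_i}(\xi)=\frac14\,\frac{\mathrm{d}}{\mathrm{d}x}\EE_\xi[\Delta(x)^2]\Big|_{x=x_i}.
\end{equation}
The function $\EE_\xi[\Delta^2]$ depends on $n$, $\pi_0$ and $\sigma$, and may be extremely small. We now show that, after normalization, it belongs to a fixed compact set.

\subsection{Differences of response curves}
We need a Bernstein-type inequality for analytic families. The argument is the Bautin ideal method; see \cite{FY97}.

\begin{lemma}\label{lem:bernstein}
There are a complex domain $\Omega\supset\Xcal$ and a constant $C$ such that every $\Delta$ is holomorphic on $\Omega$ and satisfies $\sup_\Omega|\Delta|\le C\|\Delta\|$.
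\end{lemma}
\begin{proof}
Map $\Xcal$ affinely onto $[-1,1]$ and write $w=(\theta,\theta')$. The function $\Delta_w(x)$ is holomorphic and bounded on $W\times E_r$, where $W$ is a complex neighborhood of $\Theta^2$ and $E_r$ is a Bernstein ellipse with parameter $r>1$. Its Chebyshev coefficients $a_j(w)$ are therefore holomorphic on $W$ with $|a_j|\le Cr^{-j}$. For $w\in\Theta^2$ we also have $|a_j(w)|\le2\|\Delta_w\|$.

Fix $w_0\in\Theta^2$. The ring of holomorphic germs at $w_0$ is Noetherian, so the ideal generated by all the $a_j$ is generated by some $a_0,\ldots,a_N$. Cartan's theorem with bounds \cite[Chapter~II, Section~D, Theorem~2]{GR65} provides a closed polydisc $W_0\subset W$ centered at $w_0$ and a constant $C$ with the following property. Any $F$ holomorphic near $W_0$ whose germ lies in this ideal can be written on $W_0$ as $\sum_{i\le N}u_ia_i$, with $\sup_{W_0}|u_i|\le C\sup_{W_0}|F|$. Taking $F=a_j$ gives
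\[
|a_j(w)|\le Cr^{-j}\|\Delta_w\|\qquad(j\ge0,\ w\in W_0\cap\Theta^2).
\]
Finitely many such polydiscs cover $\Theta^2$. Summing the Chebyshev series on $\Omega=E_{r'}$ with $1<r'<r$ proves the lemma.
\end{proof}

Let $\Fcal$ be the closure of $\{\Delta/\|\Delta\|:\Delta\ne0\}$ under locally uniform convergence on $\Omega$. By Montel's theorem $\Fcal$ is compact. Its elements satisfy $\|f\|=1$, and their derivatives of each order are uniformly bounded on $\Xcal$. The set
\[
\Ccal=\left\{\int f^2\,\nu(\mathrm{d}f):\ \nu\text{ is a probability measure on }\Fcal\right\}
\]
is convex and compact in the same topology. For a design $\xi$ write $Q_\xi(f)=\sum_if(x_i)^2$. Our nondegeneracy condition asks that \emph{some} design separate all pairs of response curves uniformly better than \emph{some} other design.

\begin{assumption}\label{ass:nondeg}
There are two designs $\xi^-,\xi^+$ of equal size and $c>0$ such that
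$Q_{\xi^+}(\Delta)\ge Q_{\xi^-}(\Delta)+c\|\Delta\|^2$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

\begin{example}[Known initial response]\label{ex:anchor}
Suppose that $g_\theta(0)$ does not depend on $\theta$. Since $\Fcal$ is equicontinuous, there is a grid $\xi^+$ on which each $f\in\Fcal$ reaches absolute value at least $1/2$. Assumption~\ref{ass:nondeg} then holds with $\xi^-=(0,\ldots,0)$ and $c=1/4$.
\end{example}

Under Assumption~\ref{ass:nondeg}, the sums of any $\Phi\in\Ccal$ over $\xi^+$ and over $\xi^-$ differ by at least $c$, so $\Phi$ is not constant. By Hurwitz's theorem, the number of zeros of $\Phi'$ in $\Xcal$ is then a finite upper semicontinuous function on the compact set $\Ccal$. We may therefore define
\begin{equation}\label{eq:K}
Z=\max_{\Phi\in\Ccal}\,(\text{number of zeros of $\Phi'$ in $\Xcal$})<\infty,\qquad K=Z+2 .
\end{equation}
These numbers depend on neither $n$ nor $\pi_0$. In Example~\ref{ex:gauss}, both they and Assumption~\ref{ass:nondeg} are also independent of $\sigma$.

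\section{Exact replication}\label{sec:main}
\subsection{Additive Gaussian noise}

\begin{theorem}\label{thm:gauss}
Let the noise be additive Gaussian, let Assumption~\ref{ass:nondeg} hold, and let $K$ be given by \eqref{eq:K}. Then for every $n$ the following holds.
\begin{enumerate}
\item For every prior and every $\sigma>0$, each stationary design satisfies $\#\xi\le K$.
\item For each $\xi\in\Xcal^n$ with $\#\xi>K$ there is $\xi'\in\Xcal^n$ with $\#\xi'\le K$ such that $U(\xi')>U(\xi)$ simultaneously for all priors and all $\sigma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The likelihood is positive, so the law of $(\theta,\theta')$ under $\EE_\xi$ is equivalent to $\pi_0\otimes\pi_0$. Hence $\EE_\xi\|\Delta\|^2>0$, and $\Phi=\EE_\xi[\Delta^2]/\EE_\xi\|\Delta\|^2$ belongs to $\Ccal$. By \eqref{eq:gradient}, all interior points of a stationary design are zeros of $\Phi'$. Adding the two endpoints gives the first item.

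For the second item, consider the continuous function
\[
H(\zeta)=\min_{f\in\Fcal}\left(Q_\zeta(f)-Q_\xi(f)\right),\qquad\zeta=(z_1,\ldots,z_n)\in\Xcal^n .
\]
We claim that no $\zeta$ with $\#\zeta>K$ maximizes $H$. After reordering, such a $\zeta$ has distinct interior coordinates $z_1,\ldots,z_{Z+1}$. By the definition of $Z$, the compact convex set
\[
\{(\Phi'(z_1),\ldots,\Phi'(z_{Z+1})):\Phi\in\Ccal\}
\]
does not contain the origin. By strict separation there are $v_1,\ldots,v_{Z+1}$ with $\sum_iv_i(f^2)'(z_i)\ge1$ for all $f\in\Fcal$. The second derivatives of $f^2$ are uniformly bounded. Thus replacing $z_i$ by $z_i+tv_i$, for small $t>0$, increases every $Q_\zeta(f)$ by at least $t/2$. This proves the claim.

Let $\xi'$ maximize $H$. It does not depend on $\pi_0$ or $\sigma$. The claim gives $\#\xi'\le K$ and $H(\xi')>H(\xi)=0$, and by definition
\begin{equation}\label{eq:expand}
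Q_{\xi'}(\Delta)\ge Q_\xi(\Delta)+H(\xi')\|\Delta\|^2\qquad(\theta,\theta'\in\Theta).
\end{equation}
As in \cite{AL24}, we interpolate in twice the dimension. For $0\le\tau\le\pi/2$ let
\[
G_\tau(\theta)=\big((\sin\tau)\,h_\theta(x_i'),\ (\cos\tau)\,h_\theta(x_i)\big)_{i\le n}\in\RR^{2n}.
\]
The mutual information equals $U(\xi)$ at $\tau=0$ and $U(\xi')$ at $\tau=\pi/2$. By Proposition~\ref{prop:gradient} its derivative is $\frac14\sin(2\tau)\,\EE[Q_{\xi'}(\Delta)-Q_\xi(\Delta)]$, which is positive between the endpoints.
\end{proof}

\begin{remark}\label{rem:needed}
Assumption~\ref{ass:nondeg} asks for one instance of \eqref{eq:expand}, and the proof then produces one for every design with more than $K$ distinct points. The assumption cannot be omitted. Take $g_\theta(x)=\theta_1+e^{-\theta_2x}$ with $\Theta$ a rectangle. If $\xi,\xi'\in\Xcal^n$ satisfy $U(\xi')\ge U(\xi)$ for all two-point priors, then $Q_{\xi'}(\Delta)\ge Q_\xi(\Delta)$ for all $\Delta$. Letting $\theta'\to\theta$, the same inequality holds for the functions $u-xe^{-\theta_2x}$ with $u\in\RR$. This forces $\sum_ix_i'e^{-\theta_2x_i'}=\sum_ix_ie^{-\theta_2x_i}$ on an interval of values of $\theta_2$. Hence $\xi'$ is a permutation of $\xi$, and no design can be improved for all priors.
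\end{remark}

\subsection{General noise}
Formula \eqref{eq:gradient} is not available for the other noise models. To treat them with priors of large support, we use a nonlinear Chebyshev property.

\begin{assumption}\label{ass:cheb}
We have $g_\theta(x)=\omega(x)\gamma_\theta(x)$, where $\omega$ is continuous and not identically zero on $\Xcal$, and $\gamma$ is real analytic near $\Theta\times\Xcal$. For all $\theta\ne\theta'$ in $\Theta$ and all $v\in\RR^s\setminus\{0\}$, each of the functions $\gamma_\theta-\gamma_{\theta'}$ and $v\cdot\nabla_\theta\gamma_\theta$ has at most $s-1$ zeros in $\Xcal$. On some ball, $\pi_0$ is bounded below by a positive multiple of Lebesgue measure.
\end{assumption}

\begin{example}[Logistic regression]
Take Bernoulli observations with $g_\theta(x)=(1+e^{-\theta_1-\theta_2x})^{-1}$ and $\theta_2>0$ on $\Theta$. With $\omega=1$, the functions in Assumption~\ref{ass:cheb} have the zeros of a nonzero affine function, so they have at most one. Assumption~\ref{ass:nondeg} holds for large $T$ with $\xi^+=(0,1)$ and $\xi^-=(T,T)$. Indeed, $Q_{\xi^+}(\Delta)$ and $\|\Delta\|^2$ are both comparable to $|\theta-\theta'|^2$, while $\nabla_\theta h_\theta(T)\to0$ uniformly on the convex hull of $\Theta$ as $T\to\infty$.
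\end{example}

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:noise} and \ref{ass:nondeg} hold, and let $K$ be given by \eqref{eq:K}.
\begin{enumerate}
\item There is $\eta>0$ such that, for every prior whose support has diameter at most $\eta$ and for every $n$, each stationary design satisfies $\#\xi\le K$.
\item If Assumption~\ref{ass:cheb} also holds, there is $K'<\infty$ such that each stationary design of any size satisfies $\#\xi\le K'$. Moreover, there is $n_0$ such that each optimal design of size $n\ge n_0$ satisfies $\#\xi\le K$. The numbers $K'$ and $n_0$ may depend on the model, the noise and the prior.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:general}. It uses compactness and does not give values for $\eta$, $K'$ or $n_0$.

\begin{remark}
Under the usual conditions of stochastic approximation \cite[Chapter~5]{KY03}, the limit points of projected gradient ascent with unbiased gradient estimates are stationary. In the settings of Theorems~\ref{thm:gauss} and \ref{thm:general}, every such limit point has a bounded number of distinct coordinates, whatever the initial design and whether or not the limit is optimal.
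\end{remark}

\subsection{Global optimization}
Suppose that $\#\xi\le K_*$ for all stationary designs. Thus $K_*=K$ in Theorem~\ref{thm:gauss} and in the first item of Theorem~\ref{thm:general}, and $K_*=K'$ in the second item. The search over $\Xcal^n$ then reduces to a search over $K_*$ locations and their multiplicities. We evaluate the candidates with the prior contrastive estimator of \cite{FJOTR20}.

\begin{algo}[Search over replicate designs]\label{alg:search}
Given $0<\varepsilon,\delta<1/2$ and a constant $L$, do the following.
\begin{enumerate}
\item Take an equispaced grid on $\Xcal$ with $\lceil Ln/\varepsilon\rceil$ intervals. Let $\Xi$ be the set of designs of size $n$ on this grid with $\#\xi\le K_*$, up to permutation.
\item Set $M=\lceil Ln^{K_*/2}/\varepsilon\rceil$ and $N=\lceil L\varepsilon^{-2}\log^2(M+1)\log(2|\Xi|/\delta)\rceil$.
\item For each $\xi\in\Xi$, average $N$ independent copies of
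\[
\psi_\xi=\log\frac{p_{\theta_0}(Y)}{(M+1)^{-1}\sum_{j=0}^Mp_{\theta_j}(Y)},
\]
where $\theta_0,\ldots,\theta_M$ are i.i.d.\ from $\pi_0$ and $Y\sim p_{\theta_0}$.
\item Return a design $\hat\xi$ with the largest average.
\end{enumerate}
\end{algo}

\begin{corollary}\label{cor:global}
Fix a model, a noise distribution and a prior covered by Theorem~\ref{thm:gauss} or Theorem~\ref{thm:general}. There is $L$, independent of $n$, $\varepsilon$ and $\delta$, such that Algorithm~\ref{alg:search} achieves $U(\hat\xi)\ge\max_{\Xcal^n}U-\varepsilon$ with probability at least $1-\delta$. The number of prior samples, simulated data sets and likelihood evaluations is
\[
O\left(n^{5K_*/2}\,\varepsilon^{-K_*-3}\log^3\frac{n}{\varepsilon\delta}\right).
\]
\end{corollary}
\begin{proof}
By \eqref{eq:smooth} and \eqref{eq:chain} below, with $k=1$, we have $|\partial U/\partial x_i|\le C$ uniformly in $n$. For large $L$, rounding an optimal design to the grid therefore gives an element of $\Xi$ and loses at most $\varepsilon/4$. Also $|\Xi|=O((n^2/\varepsilon)^{K_*})$.

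Fix $\xi\in\Xi$. Put $w_j=p_{\theta_j}(Y)/\int p_\vartheta(Y)\,\pi_0(\mathrm{d}\vartheta)$, and let $\bar w$ be the mean of $w_0,\ldots,w_M$. The joint law has density $w_0$ with respect to the law under which $Y$ is independent of all the $\theta_j$. Under the latter law the $w_j$ are exchangeable with mean one. Hence $\EE[1/\bar w]=1$ and $\EE[e^{-\psi_\xi}]=1$. Jensen's inequality gives
\[
0\le U(\xi)-\EE\psi_\xi=\EE\log\bar w\le\log\frac{\EE w_0+M}{M+1}\le\frac{\EE w_0}{M}\le\frac1M\int\sup_\theta p_\theta(y)\rd y .
\]
If $q_m$ is the joint density of $r$ replicates with mean $m$, then
\[
\int\sup_{m\in J}q_m\rd y\le1+\int_J\int|\partial_mq_m|\rd y\rd m\le1+\int_J\sqrt{r\,\iota(m)}\rd m .
\]
There are at most $K_*$ groups of replicates, so the bias is at most $Cn^{K_*/2}/M\le\varepsilon/4$.

Finally, $\psi_\xi\le\log(M+1)$ and $\EE[e^{-\psi_\xi}]=1$, so $\psi_\xi$ has subexponential norm $O(\log(M+1))$. By Bernstein's inequality and a union bound, all the averages are within $\varepsilon/4$ of their means with probability at least $1-\delta$. On this event the total loss is at most $\varepsilon$. The cost is of order $|\Xi|N(M+1)$.
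\end{proof}

The exponent is large, so this is a complexity result and not a practical method. For comparison, an unrestricted search on the same grid has exponentially many candidates.

\section{Applications}\label{sec:appl}
\subsection{Pharmacokinetic model}
In \cite{RDTP14,GHKF22}, the mean drug concentration at time $x$ after a dose $D$ is
\begin{equation}\label{eq:pk}
g(x)=\frac{Dk_a}{V(k_a-k_e)}\left(e^{-k_ex}-e^{-k_ax}\right),
\end{equation}
extended by continuity to $k_a=k_e$. The noise is that of Example~\ref{ex:mixed}, and $(\log k_a,\log k_e,\log V)$ has a nondegenerate Gaussian prior.

\begin{corollary}\label{cor:pk}
Condition this prior on any compact set with nonempty interior, and fix $T>0$, $\sigma_1\ge0$ and $\sigma_2>0$. Then the number of distinct sampling times in a stationary design is bounded independently of $n$, and Corollary~\ref{cor:global} applies.
\end{corollary}
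\begin{proof}
The curve \eqref{eq:pk} depends only on $\theta=(Dk_a/V,\,k_a+k_e,\,k_ak_e)$, since it solves
\[
\mathcal L_\theta g:=g''+\theta_2g'+\theta_3g=0,\qquad g(0)=0,\quad g'(0)=\theta_1 .
\]
Using $\theta$ as the parameter does not change $U$, and $g$ is entire in $(\theta,x)$. Assumption~\ref{ass:nondeg} holds by Example~\ref{ex:anchor}.

We check Assumption~\ref{ass:cheb} with $s=3$ and $\omega(x)=x$. The map
\[
\theta\mapsto(g',g'',g''')(0)=(\theta_1,\,-\theta_1\theta_2,\,\theta_1(\theta_2^2-\theta_3))
\]
is an injective immersion for $\theta_1>0$. Hence $g_\theta-g_{\theta'}$ and $v\cdot\nabla_\theta g_\theta$ are nonzero functions. They are annihilated by $\mathcal L_\theta\mathcal L_{\theta'}$ and $\mathcal L_\theta^2$, respectively. These operators have order four and real characteristic roots, so by Rolle's theorem each function has at most three real zeros. One of them is at $x=0$, and division by $x$ leaves at most two.

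The change of parameter is a local diffeomorphism where $k_a\ne k_e$, which gives the condition on the prior. The second item of Theorem~\ref{thm:general} now applies.
\end{proof}

\begin{remark}
With additive Gaussian noise and a narrow prior, the bound is small. Let $\Theta$ shrink to a point with $k_a\ne k_e$. The limit points of $\Fcal$ are then directional derivatives of $g$, which are combinations of $e^{-kx}$ and $xe^{-kx}$ with $k\in\{k_a,k_e\}$. The limits of $\Phi'$ are thus nonzero sums of three real exponentials with quadratic coefficients, and they have at most eight real zeros. By Hurwitz's theorem $Z\le8$ for small $\Theta$. As $\Phi'(0)=0$, a stationary design has at most seven distinct interior times, for all $n$ and $\sigma$.
\end{remark}

\subsection{Number of sampling times in compartment models}
A linear model with $q$ compartments has the response $g_\theta(x)=u(\theta)^\top e^{xA(\theta)}b(\theta)$, where the $q\times q$ matrix $A$ and the vectors $u,b$ are real analytic in $\theta$.

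\begin{theorem}\label{thm:count}
Let the noise be additive Gaussian.
\begin{enumerate}
\item Suppose that $g_\theta(0)$ does not depend on $\theta$ and that all eigenvalues of $A(\theta)$, $\theta\in\Theta$, have modulus at most $\kappa$. Then $K\le C_0(q+\kappa T)$ for an absolute constant $C_0$.
\item Let $m$ and $n$ be integers with $1\le m\le\kappa T/4$ and $n\ge m$. In the model \eqref{eq:pk}, for which $q=2$, there are a finitely supported prior with $k_a,k_e\le\kappa$ and a noise level $\sigma$ such that every optimal design of size $n$ satisfies $\#\xi\ge m$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{app:count}. For a long window, the worst-case number of distinct times is thus proportional to the number of half-lives of the fastest process that fit into it. In particular, no bound can hold uniformly over all priors on an unbounded range of rates.

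\section{Conclusion}\label{sec:end}
For nondegenerate analytic models with one design variable and a compact parameter set, we have shown that maximizing the expected information gain forces exact replication at a bounded number of points. With additive Gaussian noise this holds for every prior, and the replicate designs form a complete class for all priors at once. With general smooth noise it holds for priors of small support, and for Chebyshev-type models whose prior density is bounded below on a ball. The bounds concern all stationary designs, so they apply to the limits of gradient methods, and they make global optimization a problem of polynomial cost. We have not treated priors with unbounded support, several design variables, or arbitrary priors under non-Gaussian noise. It would also be useful to have an effective value of $K'$.

\appendix
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
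We first study the information in a fixed number $k$ of observations, uniformly over all distributions of $\theta$. We then show that two kinds of posterior behavior are incompatible with stationarity at $Z+1$ distinct points. Finally we show that a sequence of counterexamples to the theorem would exhibit one of them.

For a probability measure $\pi$ on $\Theta$, let $F_\pi(x)$ be the mutual information between $\theta\sim\pi$ and the observations at $x\in\Xcal^k$. It is a symmetric function of $x$.

\begin{lemma}\label{lem:expansion}
Fix $k\ge1$ and $r\ge0$, and let $\theta,\theta'$ be i.i.d.\ from $\pi$. Then $F_\pi$ is smooth and, with constants independent of $\pi$,
\begin{align}
\|F_\pi\|_{C^r(\Xcal^k)}&\le C\,\EE\|\Delta\|^2,\label{eq:smooth}\\
\Big|F_\pi(x)-\frac14\sum_{i=1}^k\EE[\Delta(x_i)^2]\Big|&\le C\sum_{i=1}^k\EE|\Delta(x_i)|^3 .\label{eq:cubic}
\end{align}
For $k=1$ we also have
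\begin{equation}\label{eq:twosided}
c\,\EE[\Delta(x)^2]\le F_\pi(x)\le C\,\EE[\Delta(x)^2].
\end{equation}
\end{lemma}
\begin{proof}
The letter $P$ denotes a polynomial in $|y|$ that is independent of $\pi$ and may change between occurrences. Let $p^*(y)=\prod_{i\le k}\sup_{m\in J}\rho(y_i\mid m)$. Since
\[
\sup_{m\in J}\rho(y\mid m)\le\rho(y\mid m_0)+P\int_J\rho(y\mid m)\rd m,
\]
Assumption~\ref{ass:noise} gives $\int Pp^*\rd y<\infty$. This justifies all the differentiations under the integral sign below.

For $0\le\beta\le1$ put
\[
\ell_\theta=\log p_\theta,\qquad A_\beta=\int p_\theta^\beta\,\pi(\mathrm{d}\theta),\qquad \pi_\beta(\mathrm{d}\theta)=\frac{p_\theta^\beta}{A_\beta}\pi(\mathrm{d}\theta),\qquad W=\frac{A_1p_\theta^\beta p_{\theta'}^\beta}{A_\beta^2}.
\]
The function $a(\beta)=\log A_\beta$ satisfies $a(0)=0$ and $a''(\beta)=\operatorname{Var}_{\pi_\beta}(\ell_\theta)$. We use the standard identity
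\[
\int p_\theta\log(p_\theta/A_1)\,\pi(\mathrm{d}\theta)=A_1(a'(1)-a(1))=A_1\int_0^1\beta a''(\beta)\rd\beta,
\]
which yields
\begin{equation}\label{eq:rep}
F_\pi=\int\int_0^1\frac\beta2\iint(\ell_\theta-\ell_{\theta'})^2\,W\,\pi(\mathrm{d}\theta)\pi(\mathrm{d}\theta')\rd\beta\rd y .
\end{equation}
From $A_1\le(p^*)^{1-\beta}A_\beta$ we obtain the inequality of measures
\begin{equation}\label{eq:dom}
A_1\pi_\beta\le p^*\pi\qquad(0\le\beta\le1).
\end{equation}

By Lemma~\ref{lem:bernstein} and Cauchy's estimate, $\|\Delta^{(j)}\|\le C\|\Delta\|$ for $j\le r$. The chain rule therefore gives $|\partial_x^\alpha(\ell_\theta-\ell_{\theta'})|\le P\|\Delta\|$ for $0\le|\alpha|\le r$. Also $|\partial_x^\alpha p_\theta^\beta|\le Pp_\theta^\beta$, hence $|\partial_x^\alpha A_\beta|\le PA_\beta$ and $|\partial_x^\alpha W|\le PW$. For any $\theta_*\in\Theta$, the derivatives of the inner double integral in \eqref{eq:rep} are thus bounded by
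\[
PA_1\iint\|\Delta\|^2\rd\pi_\beta\rd\pi_\beta\le4PA_1\int\|h_\theta-h_{\theta_*}\|^2\rd\pi_\beta\le4Pp^*\int\|h_\theta-h_{\theta_*}\|^2\rd\pi .
\]
Integrating over $\beta$ and $y$ and averaging over $\theta_*\sim\pi$ proves \eqref{eq:smooth}.

For \eqref{eq:cubic}, fix $x$ and $\theta_*$, and let $u_\theta=(h_\theta(x_i)-h_{\theta_*}(x_i))_{i\le k}$. For $0\le t\le1$, let $F(t)$ be the mutual information when the rescaled responses $h_\theta(x_i)$ are replaced by $h_{\theta_*}(x_i)+tu_{\theta,i}$. The corresponding means stay in $J$, so \eqref{eq:rep} and \eqref{eq:dom} remain valid. Put
\[
d=|u_\theta|+|u_{\theta'}|+\Big(\int|u|^3\rd\pi_\beta\Big)^{1/3}+\Big(\int|u|^3\rd\pi_1\Big)^{1/3},
\]
which is bounded by a constant. We have $|\partial_t^j\ell_\theta|\le P|u_\theta|^j$ for $1\le j\le3$, and $\ell_\theta=\ell_{\theta'}$ at $t=0$. Together with H\"older's inequality, this gives
\[
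|\partial_t^jW|\le Pd^jW,\qquad|\partial_t^j(\ell_\theta-\ell_{\theta'})^2|\le Pd^{\max(j,2)}\qquad(0\le j\le3).
\]
The third derivative of $(\ell_\theta-\ell_{\theta'})^2W$ is therefore bounded by $Pd^3W$. By \eqref{eq:dom},
\[
\iint d^3W\rd\pi\rd\pi\le CA_1\int|u|^3\rd(\pi_\beta+\pi_1)\le Cp^*\int|u|^3\rd\pi .
\]
Hence $|F'''(t)|\le C\int|u|^3\rd\pi$.

At $t=0$ we have $W=p_{\theta_*}$ and $\partial_t\ell_\theta=S\cdot u_\theta$, where the score vector $S$ has mean zero and identity covariance under $p_{\theta_*}$. So $F(0)=F'(0)=0$ and $F''(0)=\frac12\sum_i\EE[\Delta(x_i)^2]$. Taylor's formula, averaged over $\theta_*\sim\pi$, proves \eqref{eq:cubic}.

The upper bound in \eqref{eq:twosided} follows from \eqref{eq:cubic}, because $\Delta$ is bounded. For the lower bound, note that two densities $p,q$ with bounded second moments satisfy
\[
\Big(\int y(p-q)\rd y\Big)^2\le C\int(\sqrt p-\sqrt q)^2\rd y\le C\,\mathrm{KL}(p\,\|\,q).
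\]
Taking $p=p_\theta$ and $q=A_1$ gives $F_\pi(x)\ge c\operatorname{Var}_\pi(g_\theta(x))\ge c\,\EE[\Delta(x)^2]$.
\end{proof}

Split a design as $\xi=(x,\zeta)$ with $x\in\Xcal^k$, and let $\Pi$ be the posterior given the observations at $\zeta$. The chain rule for mutual information reads
\begin{equation}\label{eq:chain}
U(x,\zeta)=U(\zeta)+\EE[F_\Pi(x)].
\end{equation}
The law of $\Pi$ does not depend on $x$. Averaging over it shows that Lemma~\ref{lem:expansion} holds for $\EE[F_\Pi]$, with the moments of $\Delta$ taken under $\EE_\zeta$.

Next we introduce divided differences in several variables. Let $s_j$ exchange the coordinates $j$ and $j+1$, and put
\[
D_jH(x)=\frac{H(x)-H(s_jx)}{x_j-x_{j+1}}=\int_0^1(\partial_jH-\partial_{j+1}H)\big(s_jx+t(x-s_jx)\big)\rd t .
\]
The integral shows that $D_j$ is bounded from $C^r(\Xcal^k)$ to $C^{r-1}(\Xcal^k)$. For $1\le j\le k$, the operator $L_j=D_{j-1}\cdots D_1\partial_1$ is therefore bounded from $C^k$ to $C^0$. It has the following three properties.
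\begin{enumerate}
\item[(i)] If $F$ is symmetric, $\nabla F(x)=0$, and the coordinates of $x$ are distinct, then $L_jF(x)=0$. Indeed, $L_jF(x)$ is a linear combination of the values of $\partial_1F$ at permutations of $x$.
\item[(ii)] If $F(x)=\sum_i\phi(x_i)$, then $L_jF(x)$ is the ordinary divided difference $\phi'[x_1,\ldots,x_j]$. This follows from the recursion for divided differences.
\item[(iii)] At a point $(x_0,\ldots,x_0)$, the value of $L_jF$ depends only on the derivatives of $F$ of order $j$ at that point. This follows by induction from the integral formula.
\end{enumerate}

\begin{proposition}\label{prop:key}
Let $k=Z+1$. Consider a sequence of priors and, for each of them, a stationary design $(x^{(l)},\zeta^{(l)})$, where $x^{(l)}$ consists of $k$ distinct interior points. Write $\EE_l=\EE_{\zeta^{(l)}}$ and $V_l=\EE_l\|\Delta\|^2>0$. Then neither of the following can hold as $l\to\infty$:
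\begin{enumerate}
\item[(A)] $\EE_l\|\Delta\|^3/V_l\to0$;
\item[(B)] $x^{(l)}\to(x_0,\ldots,x_0)$ and $\EE_l[\Delta(x_0)^2]/V_l\to0$ for some $x_0\in\Xcal$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $F_l(x)=4(U(x,\zeta^{(l)})-U(\zeta^{(l)}))/V_l$. These functions are symmetric, they satisfy $\nabla F_l(x^{(l)})=0$, and by \eqref{eq:smooth} they are bounded in $C^{k+1}$. Let $\nu_l$ be the law of $\Delta/\|\Delta\|$ when the distribution under $\EE_l$ is weighted by $\|\Delta\|^2/V_l$. Along a subsequence, $F_l\to F$ in $C^k$, $x^{(l)}\to x^*$, and $\nu_l\to\nu$ weakly on $\Fcal$. Then
\[
\EE_l[\Delta^2]/V_l\to\Phi:=\int f^2\,\nu(\mathrm{d}f)\in\Ccal,
\]
and property (i) gives
\begin{equation}\label{eq:vanish}
L_jF(x^*)=0\qquad(1\le j\le k).
\end{equation}

Suppose that (A) holds. By \eqref{eq:cubic}, $F(x)=\sum_i\Phi(x_i)$. By (ii) and \eqref{eq:vanish}, $\Phi'[x_1^*,\ldots,x_j^*]=0$ for all $j\le k$. The Hermite interpolant of $\Phi'$ at these $k$ nodes is then zero. So $\Phi'$ has at least $k=Z+1$ zeros in $\Xcal$, which contradicts \eqref{eq:K}.

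Suppose that (B) holds. Then $\Phi(x_0)=0$, so $f(x_0)=0$ for $\nu$-almost every $f$. Let $r\ge1$ be the least integer for which $\nu\{f^{(r)}(x_0)\ne0\}>0$. It exists because the elements of $\Fcal$ are nonzero analytic functions. For $\nu$-almost every $f$ we have $|f(x)|\le C|x-x_0|^r$, and
\[
\Phi(x)=a(x-x_0)^{2r}+O(|x-x_0|^{2r+1})\quad\text{with }a>0 .
\]
Thus $\Phi'$ has a zero of order $2r-1$, and so $2r\le k$. Since $\|\Delta\|$ is bounded, passing to the limit in \eqref{eq:cubic} gives
\[
\Big|F(x)-\sum_i\Phi(x_i)\Big|\le C\sum_i\int|f(x_i)|^3\,\nu(\mathrm{d}f)\le C\sum_i|x_i-x_0|^{3r}.
\]
The Taylor polynomial of $F$ of degree $2r$ at $x^*$ is therefore $a\sum_i(x_i-x_0)^{2r}$. By (ii) and (iii), $L_{2r}F(x^*)=2ra\ne0$, which contradicts \eqref{eq:vanish}.
\end{proof}

The first item of Theorem~\ref{thm:general} follows at once. If it failed, there would be priors with support diameters tending to zero, and stationary designs with at least $Z+1$ distinct interior points. The supremum of $\|\Delta\|$ over each support would tend to zero, so (A) would hold.

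From now on the prior is fixed and Assumption~\ref{ass:cheb} holds. For $z\in\Xcal^s$, with repeated nodes allowed, let
\[
\Gamma_z(\theta)=(\gamma_\theta[z_1],\,\gamma_\theta[z_1,z_2],\ldots,\gamma_\theta[z_1,\ldots,z_s]).
\]
Uniformly in $z$ and in $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:bilip}
c|\theta-\theta'|\le|\Gamma_z(\theta)-\Gamma_z(\theta')|\le C|\theta-\theta'| .
\end{equation}
The upper bound follows from smoothness and compactness. If the lower bound failed, a convergent subsequence would produce a function $\gamma_\theta-\gamma_{\theta'}$ with $\theta\ne\theta'$, or a function $v\cdot\nabla_\theta\gamma_\theta$ with $|v|=1$, having $s$ zeros. Choosing distinct nodes at which $\omega\ne0$, we see from \eqref{eq:bilip} that $\|\Delta\|$ is comparable to $|\theta-\theta'|$.

For a design $\zeta$ with points $x_i$, define
\[
\lambda(\zeta)=\min_{z_1,\ldots,z_{s-1}\in\Xcal}\ \sum_i\omega(x_i)^2\prod_{j=1}^{s-1}(x_i-z_j)^2 .
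\]
This single number controls the spread of the posterior, however degenerate the design is.

\begin{lemma}\label{lem:spread}
For every design $\zeta$, with $\lambda=\lambda(\zeta)$,
\[
\EE_\zeta|\theta-\theta'|^2\ge\frac{c}{1+\lambda},\qquad\text{and}\qquad\EE_\zeta|\theta-\theta'|^4\le\frac{C}{\lambda^2}\quad\text{if }\lambda>0 .
\]
\end{lemma}
\begin{proof}
For the lower bound we use Le Cam's two-point method. Take minimizing nodes $z_1,\ldots,z_{s-1}$ and any $z_s$. By \eqref{eq:bilip}, $\Gamma_z$ is a diffeomorphism on the ball of Assumption~\ref{ass:cheb}, and it maps the boundary of the ball at least a fixed distance away from the image of the center. The image therefore contains a cube $B$ of fixed size. On $B$, the law of $\Gamma_z(\theta)$ dominates a fixed multiple of Lebesgue measure.

Let $t=c_0(1+\lambda)^{-1/2}$ with $c_0$ small, and let $e_s$ be the last unit vector. For $b$ in the lower half of $B$ with respect to the last coordinate, let $\theta_1$ and $\theta_2$ be the preimages of $b$ and $b+te_s$. Then $|\theta_1-\theta_2|$ is comparable to $t$. The function $\phi=\gamma_{\theta_1}-\gamma_{\theta_2}$ satisfies $\phi[z_1,\ldots,z_j]=0$ for $j<s$, so Newton's formula gives
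\[
|\phi(x)|=\big|\phi[z_1,\ldots,z_{s-1},x]\big|\prod_{j<s}|x-z_j|\le Ct\prod_{j<s}|x-z_j| .
\]
By Assumption~\ref{ass:noise} and Taylor's formula, the Kullback--Leibler divergence between $\rho(\cdot\mid m)$ and $\rho(\cdot\mid m')$ is at most $C(m-m')^2$. Hence $\mathrm{KL}(p_{\theta_1}\|p_{\theta_2})\le Ct^2\lambda\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The mean square errors of any estimator at $\theta_1$ and at $\theta_2$ then add up to at least $|\theta_1-\theta_2|^2/4$. Integrating over $b$ shows that the Bayes risk is at least $ct^2$. Since $\EE_\zeta|\theta-\theta'|^2$ is twice the Bayes risk, the lower bound follows.

For the upper bound, let $\varphi(x)=(1,x,\ldots,x^{s-1})^\top$ and $G=\sum_i\omega(x_i)^2\varphi(x_i)\varphi(x_i)^\top$. If $w\in\mathbb C$ and $z$ is the point of $\Xcal$ nearest to $w$, then $|x-w|\ge c(1+|w|)|x-z|$ on $\Xcal$. Factor the polynomial $b\cdot\varphi$ and apply this inequality to each root. If the degree is below $s-1$, use $1\ge|x-z|/T$ for the missing factors. We obtain
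\[
|b\cdot\varphi(x)|\ge c|b|\prod_{j<s}|x-z_j|\qquad(x\in\Xcal)
\]
for some $z_j\in\Xcal$. Consequently $G\succeq c\lambda I$.

Consider the least squares statistic and its conditional mean,
\[
\hat b=G^{-1}\sum_i\omega(x_i)\varphi(x_i)Y_i,\qquad b(\theta)=G^{-1}\sum_i\omega(x_i)^2\varphi(x_i)\gamma_\theta(x_i).
\]
Given $\theta$, the errors $Y_i-g_\theta(x_i)$ are independent and centered, with bounded fourth moments. Hence $\EE|\hat b-b(\theta)|^4\le C(\operatorname{tr}G^{-1})^2\le C\lambda^{-2}$. The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law, so $\EE_\zeta|b(\theta)-b(\theta')|^4\le C\lambda^{-2}$.

It remains to show that $|\theta-\theta'|\le C|b(\theta)-b(\theta')|$. The residual
\[
R=\gamma_\theta-\gamma_{\theta'}-(b(\theta)-b(\theta'))\cdot\varphi
\]
is orthogonal to all polynomials of degree below $s$ with respect to the measure $\sum_i\omega(x_i)^2\delta_{x_i}$. Since $\lambda>0$, this measure has at least $s$ support points. We claim that $R$ has at least $s$ distinct zeros in $\Xcal$. Otherwise, multiply $R$ by the monic polynomial whose roots are the sign changes of $R$. The product has constant sign and integral zero, so $R$ vanishes at all the support points, a contradiction. Now apply \eqref{eq:bilip} with $s$ distinct zeros of $R$ as nodes. At these nodes the divided differences of $\gamma_\theta-\gamma_{\theta'}$ are those of the polynomial $(b(\theta)-b(\theta'))\cdot\varphi$, so they are bounded by $C|b(\theta)-b(\theta')|$.
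\end{proof}

We need one more estimate. If $\zeta$ has at least $m$ coordinates within distance $\delta$ of $x_0$, then the average of the corresponding observations estimates $g_\theta(x_0)$ with mean square error at most $C(1/m+\delta^2)$. Therefore
\begin{equation}\label{eq:cluster}
\EE_\zeta[\Delta(x_0)^2]\le C(1/m+\delta^2).
\end{equation}

We now prove the second item of the theorem. Suppose that there are stationary designs with $\#\xi^{(l)}\to\infty$. By the pigeonhole principle, and after passing to a subsequence, there are $x_0\in\Xcal$, $m_l\to\infty$ and $\delta_l\to0$ such that $\xi^{(l)}$ has $m_l$ distinct interior points within distance $\delta_l$ of $x_0$. Let $x^{(l)}$ consist of $Z+1$ of them, and let $\zeta^{(l)}$ be the rest of the design. Put $\lambda_l=\lambda(\zeta^{(l)})$. If $\lambda_l\to\infty$ along a subsequence, Lemma~\ref{lem:spread} and H\"older's inequality give
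\begin{equation}\label{eq:caseA}
\EE_l\|\Delta\|^3/V_l\le C\lambda_l^{-3/2}(1+\lambda_l)\to0,
\end{equation}
which is (A). If $\lambda_l$ is bounded, then $V_l\ge c$ by Lemma~\ref{lem:spread}, and \eqref{eq:cluster} gives (B). Both cases contradict Proposition~\ref{prop:key}, so $K'$ exists.

Finally, suppose that there are optimal designs $\xi^{(l)}$ with sizes tending to infinity and $\#\xi^{(l)}>K$. Split off $Z+1$ distinct interior points. By \eqref{eq:caseA} and Proposition~\ref{prop:key}, the sequence $\lambda_l$ is bounded. Adding $Z+1$ points increases $\lambda$ by at most a constant, so $\lambda(\xi^{(l)})$ is bounded too.

By the pigeonhole principle, some coordinate $t_l$ of $\xi^{(l)}$ has $m_l\to\infty$ other coordinates within distance $\delta_l\to0$. Let $\tilde\zeta^{(l)}$ be the design without this coordinate. By \eqref{eq:twosided}, \eqref{eq:chain} and \eqref{eq:cluster},
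\[
U(\xi^{(l)})-U(\tilde\zeta^{(l)})\le C\,\EE_{\tilde\zeta^{(l)}}[\Delta(t_l)^2]\to0 .
\]
On the other hand, $\min_{\Phi\in\Ccal}\|\Phi\|>0$ and $\lambda(\tilde\zeta^{(l)})\le\lambda(\xi^{(l)})$. Thus \eqref{eq:twosided} and Lemma~\ref{lem:spread} give
\[
\max_{x\in\Xcal}U(x,\tilde\zeta^{(l)})-U(\tilde\zeta^{(l)})\ge c\max_{x\in\Xcal}\EE_{\tilde\zeta^{(l)}}[\Delta(x)^2]\ge c\,\EE_{\tilde\zeta^{(l)}}\|\Delta\|^2\ge c .
\]
For large $l$, moving $t_l$ therefore improves $\xi^{(l)}$. This contradicts optimality and completes the proof. \qed

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
We begin with the first item, for which all constants are absolute. Assumption~\ref{ass:nondeg} holds by Example~\ref{ex:anchor}. Rescale time so that $\Xcal=[0,1]$, and put $S=q+\kappa T$. By the Cayley--Hamilton theorem, each $\Delta$ solves a linear differential equation of order $2q$ with constant coefficients, whose characteristic roots $\mu_i$ satisfy $|\mu_i|\le\kappa T$.

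Let $M_r=\max_{|z|\le r}|\Delta(z)|$ and $a_j=\Delta^{(j)}(0)$. For $j<2q$, Cauchy's estimate gives $|a_j|\le j!\,2^{-j}M_2\le q^jM_2$. The differential equation is a recurrence for the $a_j$, so
\[
\sum_{j\ge0}a_ju^j=\frac{R(u)}{\prod_i(1-\mu_iu)},
\]
where $R$ consists of the terms of degree below $2q$ in $\prod_i(1-\mu_iu)\sum_{j<2q}a_ju^j$. On the disc $|u|\le1/(2S)$ we have $|R|\le2(3/2)^{2q}M_2$, and the denominator has modulus at least $2^{-2q}$. Hence $|a_j|\le2\cdot9^q(2S)^jM_2$ for all $j$. Summing the Taylor series of $\Delta$ gives $M_4\le e^{CS}M_2$.

The two-constants theorem on $\{|z|<4\}\setminus[0,1]$ gives $M_2\le\|\Delta\|^\alpha M_4^{1-\alpha}$ for an absolute $\alpha\in(0,1)$. The last two inequalities together show that $M_4\le e^{CS}\|\Delta\|$.

Every $f\in\Fcal$ therefore extends to $|z|<4$ with $|f|\le e^{CS}$. Since $\|f\|=1$ and $\|f'\|\le e^{CS}$, we have $\int_0^1f^2\rd x\ge e^{-CS}$. For $\Phi\in\Ccal$ it follows that $\|\Phi\|\ge e^{-CS}$, and that $|\Phi'|\le e^{CS}$ on $|z|\le3$. As $\Phi(0)=0$, there is $x_0\in[0,1]$ with $|\Phi'(x_0)|\ge e^{-CS}$. Jensen's formula on the disc of radius $2$ about $x_0$ bounds the number of zeros of $\Phi'$ within distance $1$ of $x_0$ by $CS$. This proves the first item.

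For the second item, we first construct distinct rates $k_1,\ldots,k_m\in(0,\kappa)$, weights $\nu_j>0$ and distinct times $t_1,\ldots,t_m\in(0,T)$ such that
\begin{equation}\label{eq:contact}
\Psi(x):=\sum_{j=1}^m\nu_jx^2e^{-2k_jx}\le1\quad(x\ge0),\qquad\text{with equality exactly at }t_1,\ldots,t_m .
\end{equation}
For $x>0$ consider
\[
E(x)=x^{-2}-\sum_j\nu_je^{-2k_jx}=\int_0^\infty4ke^{-2kx}\rd k-\sum_j\nu_je^{-2k_jx}.
\]
Start by letting $k_j$ and $\nu_je^{-k_jT}$ be the nodes and weights of the $m$-point Gauss rule for the weight function $4ke^{-kT}$. Then $E$ vanishes to order $2m$ at $T/2$. The numbers $k_jT$ are the zeros of the Laguerre polynomial $L_m^{(1)}$. Its Jacobi matrix has diagonal entries at most $2m$ and off-diagonal entries of modulus below $m$, so $0<k_j<4m/T\le\kappa$.

Now require that the $2m$ successive divided differences of $E$ at the nodes $t_1,t_1,\ldots,t_m,t_m$ vanish. The Gauss rule solves this system when all $t_i=T/2$. At this solution the Jacobian in $(\nu_j,k_j)_{j\le m}$ is nonsingular, because a nonzero combination of the functions $e^{-2k_jx}$ and $xe^{-2k_jx}$ cannot vanish to order $2m$. By the implicit function theorem there is a solution for distinct $t_i$ near $T/2$, still with $\nu_j>0$ and distinct $k_j\in(0,\kappa)$. Moreover,
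\[
\prod_j\Big(\frac{\mathrm{d}}{\mathrm{d}x}+2k_j\Big)^2E(x)=\int_0^\infty4k\prod_j(2k_j-2k)^2e^{-2kx}\rd k>0 .
\]
By Rolle's theorem, $E$ has at most $2m$ zeros on $(0,\infty)$, and the double zeros $t_i$ exhaust them. Since $E>0$ near $0$, we obtain \eqref{eq:contact}.

Fix a design $\xi^*\in\Xcal^n$ whose distinct points are exactly $t_1,\ldots,t_m$. Put
\[
S_j(\xi)=\sum_{i=1}^nx_i^2e^{-2k_jx_i},\qquad S_j^*=S_j(\xi^*),\qquad w_j=\nu_jS_j^*/n .
\]
By \eqref{eq:contact}, the $w_j$ sum to one. In \eqref{eq:pk}, take $k_a=\kappa$ and choose $V$ as a function of $k_e<\kappa$ so that the prefactor equals one. Up to a known function, the response is then $e^{-k_ex}$. For small $\sigma$, define the prior by drawing an index $j$ with probability $w_j$ and an independent uniform sign, and setting $k_e=k_j\pm\sigma/\sqrt{S_j^*}$.

Let $B(u)$ be the mutual information between a uniform sign $\varsigma$ and $\sqrt u\,\varsigma+\epsilon$, where $\epsilon\sim N(0,1)$. The function $B$ is continuous, strictly increasing and strictly concave, since $2B'$ is the minimum mean square error, which is positive and strictly decreasing \cite{GSV05,GWSV11}. By the chain rule, uniformly in $\xi$ as $\sigma\to0$,
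\[
U(\xi)=I(j;Y)+\sum_jw_jB\big(S_j(\xi)/S_j^*\big)+o(1).
\]
The term $I(j;Y)$ is at most the entropy of $(w_j)$, and for $\xi=\xi^*$ it tends to this entropy. Hence any limit point $\xi$ of optimal designs as $\sigma\to0$ satisfies $\sum_jw_jB(S_j(\xi)/S_j^*)\ge B(1)$. On the other hand,
\[
\sum_jw_j\frac{S_j(\xi)}{S_j^*}=\frac1n\sum_i\Psi(x_i)\le1 .
\]
Strict concavity and strict monotonicity of $B$ force $S_j(\xi)=S_j^*$ for all $j$ and $\Psi(x_i)=1$ for all $i$. So $\xi$ is supported on $t_1,\ldots,t_m$. The matrix $(t_i^2e^{-2k_jt_i})_{i,j}$ is nonsingular, because a nonzero sum of $m$ real exponentials has at most $m-1$ zeros. Thus $\xi$ has the same multiplicities as $\xi^*$. For small $\sigma$, every optimal design is therefore close to a permutation of $\xi^*$, and has at least $m$ distinct points. \qed

\end{document}
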